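\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cM}{\mathcal M}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cZ}{\mathcal Z}

\title{A Sharp Smooth Fit Criterion for Non-Degenerate Stochastic Differential Games of Impulse Control and Stopping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the zero-sum game in which one player shifts a diffusion by costly impulses and the other chooses when to stop. For bounded continuous payoffs, a continuous coercive cost and a regular exit domain, we first show that the game has a feedback saddle point and that its value $V$ is the unique bounded continuous viscosity solution of a double obstacle quasi-variational inequality. We then determine when $V$ is a strong solution. Suppose that the game is played on $\R^d$, the diffusion is non-degenerate, the coefficients and running cost are H\"older continuous, the stopping payoff $G$ is semiconvex, and $G$ and the cost are Lipschitz in time. Then $\partial_tV$ and $D^2V$ are locally bounded off the closure of $\{G>\cM V\}$, where $\cM$ is the intervention operator. This regularity is optimal. It needs no subadditivity of the cost, and it holds although $\cM V$ can fail to be semiconcave. If moreover the coefficients are bounded and $G$ is smooth with bounded derivatives, smooth fit holds everywhere for every such running cost if and only if $G\le\cM G$.
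\end{abstract}

\section{Introduction}

The subject of this paper is a game between a controller, who moves a diffusion by impulses, and a stopper, who decides when play ends. The controller pays the stopper a running cost, a charge for each impulse and a final amount. Mguni \cite{Mg} proposed this game as a model for lifetime ruin under transaction costs. His main theorem states that, when the intervention cost is subadditive and non-increasing in time, the game has a value, which is the unique viscosity solution of a double obstacle quasi-variational inequality (QVI).

Markov games with stopping and impulses go back to Stettner \cite{St}, and Cosso \cite{Co} developed a viscosity theory for two impulse controllers. For a controller facing a stopper, the most general results known to us are those of Perninge. In \cite{P1} a value is obtained for path-dependent dynamics. In \cite{P2} a double obstacle QVI on $\R^d$ is shown to have a unique viscosity solution under a no-free-loop condition. These results do not address differentiability. Verification theorems for impulse games \cite{Aid,CD} take the smoothness of the candidate as a hypothesis, and doubt about that hypothesis is the reason given in \cite{Mg} for using viscosity solutions.

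Much more is known when there is no stopper. Caffarelli and Friedman \cite{CF} bounded the second derivatives in the classical stationary problem; see also Jain \cite{Ja}. Smooth fit and Sobolev regularity for subadditive costs were proved in \cite{GW,DGW,BEM} and, on a finite horizon, in \cite{CG}. The usual argument is that an optimal impulse lands in the continuation region, where the value is smooth. This makes the implicit obstacle semiconcave, and the theory for a given obstacle then applies. For two given, separated obstacles see \cite{Du}.

With a stopper the two obstacles can cross, since there may be states from which the controller jumps only to avoid being stopped. The value can have corners there, and the non-local obstacle copies them to other parts of the state space. For a \emph{singular} controller, non-differentiable values were found in one dimension in \cite{HSZ}, and Sobolev regularity was proved in \cite{BDI} under a compatibility condition between the stopping payoff and the cost of control. We know of no corresponding regularity theorem for the impulse game.

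\section{Contribution}

We strengthen the conclusion of \cite{Mg} from a viscosity solution to a strong solution, and we identify the obstruction to doing so. Under ellipticity and the smoothness conditions B.1--B.3 below, the value of the game on $\R^d$ has the optimal regularity $W^{1,2}_{\infty}$ away from the set where the obstacles cross (Theorem~\ref{thm:reg}, which also has a local form for domains). The set of impulses is any closed set, and the cost need not be subadditive, monotone in time, or more than continuous in the impulse. For bounded coefficients and a smooth stopping payoff, we give a necessary and sufficient condition for smooth fit to hold for all running costs (Theorem~\ref{thm:iff}).

The one-player argument is not available, because the implicit obstacle of the game need not be semiconcave (Proposition~\ref{prop:corner}). In its place we prove a one-sided estimate along each finite sequence of impulses, with an error proportional to the loss from using that sequence. The proof is by backward induction on the length of the sequence.

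We also prove the value and uniqueness theorem for the game with an exit time, without the two structural conditions on the cost and with a saddle point (Theorem~\ref{thm:value}). That proof uses classical tools. On the whole space the result overlaps with \cite{P1,P2}, which allow more general impulses.

\section*{The Dynamics}

Fix $T>0$ and an open set $O\subset\R^d$, and put $D=[0,T)\times O$. Let $B$ be a Brownian motion with augmented filtration $(\mathcal F_s)$. Between impulses the state obeys
\begin{equation}\label{sde}
dX_s=\mu(s,X_s)\,ds+\sigma(s,X_s)\,dB_s .
\end{equation}
We write $\cA=\partial_t+\mu\cdot\nabla+\frac12\operatorname{tr}(\sigma\sigma^{\top}D^2)$.

A control started at time $t$ is a sequence $u=(\tau_j,\xi_j)_{j\ge1}$. The $\tau_j$ are non-decreasing stopping times with values in $[t,T]\cup\{\infty\}$, almost surely only finitely many of them are finite, and $\xi_j$ is $\mathcal F_{\tau_j}$-measurable with values in $\cZ\subset\R^d$. Put $\tau_0=t$. Let $X^0$ solve \eqref{sde} from $(t,x)$, and let $X^j$ solve it from $(\tau_j,X^{j-1}_{\tau_j}+\xi_j)$. The controlled state is $X^u=X^j$ on $[\tau_j,\tau_{j+1})$, and its exit time is $\tau^u=\inf\{s\ge t:(s,X^u_s)\notin D\}$.

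If the stopper chooses a stopping time $\rho$ with values in $[t,T]$, the controller pays
\[
J(t,x;u,\rho)=\E\Big[\int_t^{\rho\wedge\tau^u}f(s,X^u_s)\,ds+\sum_{j\ge1}c(\tau_j,\xi_j)1_{\{\tau_j\le\rho\wedge\tau^u\}}+G(\rho\wedge\tau^u,X^u_{\rho\wedge\tau^u})\Big].
\]
As in \cite{Mg}, impulses made at the final instant take effect before $G$ is paid.

\section*{Standing Assumptions}

The following hold throughout.
\begin{itemize}
\item[A.1.] $\mu$ and $\sigma$ are continuous on $[0,T]\times\R^d$ and Lipschitz in $x$, uniformly in $t$.
\item[A.2.] $f$ and $G$ are bounded and continuous on $[0,T]\times\R^d$.
\item[A.3.] $\cZ$ is closed and non-empty, $c$ is continuous on $[0,T]\times\cZ$, and $c\ge\lambda>0$. If $\cZ$ is unbounded, $\inf_tc(t,\xi)\to\infty$ as $|\xi|\to\infty$.
\item[A.4.] The mean exit time $b(t,x)=\E[\tau^0-t]$ of the uncontrolled process $X^0$ from $D$ is continuous on $[0,T]\times\R^d$.
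\end{itemize}
Boundedness of the payoffs and the existence of optimal impulses are also used in \cite{Mg}; A.3 guarantees the latter. A.4 is automatic if $O=\R^d$. It cannot be dropped if the value is to be continuous, since $b$ is the value when $f=1$, $G=0$ and $\lambda>T$.

For the regularity results only, we fix an open set $D_0\subset(0,T)\times O$ and assume the following.
\begin{itemize}
\item[B.1.] On $D_0$, $\sigma\sigma^{\top}$ is positive definite and $\mu,\sigma,f$ are locally H\"older continuous.
\item[B.2.] For every compact $\cN\subset D_0$ there is $K$ such that each $(t,x)\in\cN$ admits $e\in\R^d$ with
\begin{equation}\label{semiconvex}
G(s,y)\ge G(t,x)+e\cdot(y-x)-K\max\{|y-x|^2,s-t\}
\end{equation}
for all $(s,y)\in\cN$ with $s\ge t$.
\item[B.3.] $c$ is Lipschitz in $t$, uniformly for $\xi$ in bounded sets.
\end{itemize}
B.2 holds if, locally, $G$ is uniformly semiconvex in $x$ and $\partial_tG$ is bounded below. This includes maxima of finitely many smooth functions.

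\section*{Notation}

Points are written $p=(t,x)$ and $q=(s,y)$, and $p+\zeta=(t,x+\zeta)$ for $\zeta\in\R^d$. We put $\|q\|=\max\{|s|^{1/2},|y|\}$ and $r\circ q=(r^2s,ry)$. The cylinder $Q_r(p)=\{q:\|q-p\|<r\}$ extends in both directions of time, and $Q_r=Q_r(0)$. Affine functions, denoted by $\ell$, depend on the space variable only. $W^{1,2}_\infty$ is the space of functions $w$ with $w,\partial_tw,\nabla w,D^2w\in L^\infty$. The intervention operator is
\[
\cM\phi(t,x)=\inf_{\xi\in\cZ}\{\phi(t,x+\xi)+c(t,\xi)\}.
\]
If $\phi$ is bounded and continuous, then by A.3 so is $\cM\phi$, and the infimum has a Borel minimiser.

\section{Statement of Main Results}

The QVI of the game is
\begin{equation}\label{qvi}
\begin{aligned}
\max\{\min[-\cA V-f,\;V-G],\;V-\cM V\}&=0&&\text{in }D,\\
V&=\min\{G,\cM V\}&&\text{in }([0,T]\times\R^d)\setminus D .
\end{aligned}
\end{equation}
The upper and lower values $V^-$ and $V^+$ are defined in \eqref{values} below.

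\begin{theorem}\label{thm:value}
Assume A.1--A.4. Then \eqref{qvi} has a unique bounded continuous viscosity solution $V$. It lies above every bounded continuous subsolution and below every bounded continuous supersolution, and $V^-=V^+=V$. The rules ``apply a minimising impulse when $V=\cM V$'' and ``stop when $V\le G$'' form a saddle point.
\end{theorem}

We call $\cK=\{G>\cM V\}$ the \emph{conflict set}. We write $\mathcal R(p)$ for the compact set consisting of $p$ and all points reached from $p$ by successive optimal impulses at the same instant (Definition~\ref{def:chain}).

\begin{theorem}\label{thm:reg}
Assume A.1--A.4 and B.1--B.3. Let $p_0\notin\overline\cK$ and $\mathcal R(p_0)\subset D_0$. Then, in a neighbourhood of $p_0$, $V$ belongs to $W^{1,2}_\infty$, $\nabla V$ is continuous, and \eqref{qvi} holds almost everywhere. In particular, if $D_0=(0,T)\times\R^d$, then $V\in W^{1,2}_{\infty,\mathrm{loc}}(D_0\setminus\overline\cK)$.
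\end{theorem}

\begin{theorem}\label{thm:iff}
Assume A.1--A.4 and B.1--B.3 with $O=\R^d$ and $D_0=(0,T)\times\R^d$.
\begin{itemize}
\item[(i)] If $G\le\cM G$, then $\cK$ is empty and $V\in W^{1,2}_{\infty,\mathrm{loc}}(D_0)$.
\item[(ii)] Let $\mu,\sigma$ be bounded and let $G$ be smooth with bounded derivatives. If $G>\cM G$ at some point, then there is a running cost $f$ satisfying A.2 and B.1 for which $V$ is not differentiable in $x$ at some point of $D_0$.
\end{itemize}
\end{theorem}

\section*{Organisation}

After the definitions, Section~\ref{sec:prel} collects the auxiliary results. The three theorems are proved in Sections~\ref{sec:value}, \ref{sec:reg} and \ref{sec:sharp}, the last of which also contains examples showing sharpness. The lemmas of Section~\ref{sec:prel} are proved in the appendix.

\section*{Definitions}

\begin{definition}\label{def:visc}
Let $\psi$ be bounded and continuous on $[0,T]\times\R^d$, and let $(P_\psi)$ be problem \eqref{qvi} with $\cM V$ replaced by $\psi$. Written out, the usual viscosity definitions are as follows.
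\begin{itemize}
\item A bounded upper semicontinuous $w$ is a subsolution if $w\le\psi$, $\{w>G\}\subset D$, and $\cA w+f\ge0$ in the viscosity sense at points of $\{w>G\}$.
\item A bounded lower semicontinuous $w$ is a supersolution if $w\ge G$ on $\{w<\psi\}$, and $\cA w+f\le0$ in the viscosity sense at points of $D\cap\{w<\psi\}$.
\end{itemize}
A bounded continuous $w$ is a subsolution, supersolution or solution of \eqref{qvi} if it is one for $(P_{\cM w})$.
\end{definition}

In particular $\cK=\{V<G\}$.

\begin{definition}\label{def:chain}
A \emph{chain} of length $k\ge0$ is a tuple $\gamma=(\xi_1,\dots,\xi_k)\in\cZ^k$. We put
\[
\zeta_\gamma=\sum_i\xi_i,\qquad c_\gamma(t)=\sum_ic(t,\xi_i),\qquad \phi_\gamma(t,x)=\phi(t,x+\zeta_\gamma)+c_\gamma(t),
\]
and $\mathcal R(p)=\{p+\zeta_\gamma:V_\gamma(p)=V(p)\}$.
\end{definition}

Since $V\le\cM V$, we have $V\le V_\gamma$ for every chain. By A.3, chains of bounded cost have bounded length and bounded entries. Any sequence of such chains therefore has a convergent subsequence.

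\section*{Strategies}

A strategy for the stopper is a map $\beta$ from controls to stopping times which is non-anticipative: on the event that $u$ and $u'$ agree on $[t,s]$, almost surely $\beta(u)\le s$ if and only if $\beta(u')\le s$. The controller cannot respond to the decision to stop, which ends the game. His non-anticipative strategies therefore reduce to controls.

\section{Preliminaries}\label{sec:prel}

\subsection*{Value Functions}

With the sign convention of \cite{Mg}, the upper and lower values are
\begin{equation}\label{values}
V^-(t,x)=\inf_u\sup_\rho J(t,x;u,\rho),\qquad V^+(t,x)=\sup_\beta\inf_uJ(t,x;u,\beta(u)).
\end{equation}
Clearly $V^+\le V^-$.

We use the standard comparison principle: every subsolution of $(P_\psi)$ lies below every supersolution. The same holds for bounded sub- and supersolutions of the terminal value problem for $\cA w+f=0$. Both statements follow from the doubling argument of \cite[Sections 3 and 8]{CIL}, localised with $e^{-Ct}(1+|x|^2)$. The obstacles cause no difficulty, because wherever the subsolution exceeds the supersolution, the former exceeds $G$ and the latter is below $\psi$. The next two lemmas are also of a standard kind.

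\begin{lemma}\label{lem:perron}
For bounded continuous $\psi$, problem $(P_\psi)$ has a unique bounded continuous solution.
\end{lemma}

\begin{lemma}\label{lem:mart}
Let $w$ be bounded and continuous on $[0,T]\times\R^d$, with $\cA w+f\le0$ in the viscosity sense in a relatively open set $U\subset[0,T)\times\R^d$. Let $\tau\le\vartheta\le T$ be stopping times, and let $Y$ solve \eqref{sde} after $\tau$, with $(s,Y_s)\in U$ for $\tau\le s<\vartheta$. Then
\[
w(\tau,Y_\tau)\ge\E\Big[\int_\tau^\vartheta f(s,Y_s)\,ds+w(\vartheta,Y_\vartheta)\,\Big|\,\mathcal F_\tau\Big].
\]
If instead $\cA w+f\ge0$ in $U$, the reverse inequality holds.
\end{lemma}

\subsection*{Interior Estimates}

Fix $K\ge1$ and define the extremal operators
\[
\cP^+w=\partial_tw+\sup_{K^{-1}I\le a\le KI}\operatorname{tr}(aD^2w)+K|\nabla w|,\qquad \cP^-w=-\cP^+(-w).
\]
Inequalities involving them are meant in the viscosity sense, for continuous functions. The inequalities $\cP^-w\le A$ and $\cP^+w\ge-A$ are preserved by $w\mapsto r^{-2}w(p+r\circ\cdot)$ for $r\le1$. Subtracting an affine $\ell$ replaces $A$ by $A+K|\nabla\ell|$.

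We use the following known estimates, with time reversed. The first three are the Krylov--Safonov estimates \cite{Wa,KST}, after the usual covering argument. In them, constants depend only on $d$, $K$ and the sets involved. The fourth is the scaled interior Schauder estimate \cite{Li}.
\begin{itemize}
\item[(F1)] \emph{Weak Harnack inequality.} Let $E\subset Q_R\cap\{s>0\}$ be compact. There are $C,\nu>0$ such that, if $w\ge0$ on $Q_R\cap\{s\ge0\}$ and $\cP^-w\le\varepsilon$ in $Q_R$, then $\int_Ew^\nu\le C(w(0)+\varepsilon)^\nu$.
\item[(F2)] \emph{Local maximum principle.} If $w\ge0$ and $\cP^+w\ge-\varepsilon$ in a bounded open set $E'$, and $E\subset E'$ is compact, then $\sup_Ew\le C(\|w\|_{L^{d+1}(E')}+\varepsilon)$.
\item[(F3)] \emph{H\"older estimate.} If $|w|\le A$, $\cP^-w\le A$ and $\cP^+w\ge-A$ in $Q_1$, then $|w(q)-w(0)|\le CA\|q\|^{\nu}$ in $Q_{1/2}$, for some $\nu>0$.
\item[(F4)] Assume B.1 and let $\cN\subset D_0$ be compact. Suppose that $\cA w+f=0$ and $|w-\ell|\le Ar^2$ in $Q_r(p)\subset\cN$, where $r\le1$ and $|\nabla\ell|\le A$. Then $w$ is a classical solution, and its spatial tangent $\ell'$ at $p$ satisfies $|w(q)-\ell'(y)|\le C\|q-p\|^2$ in $Q_r(p)$. Here $C$ depends only on $A$, $\cN$ and the data.
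\end{itemize}
We also use repeatedly that, for affine functions,
\begin{equation}\label{affine}
|\ell'-\ell|\le Ar^2\text{ on }\{|y-x|<r\}\quad\Longrightarrow\quad|\ell'(y)-\ell(y)|\le Ar(r+|y-x|)\text{ on }\R^d .
\end{equation}

The next three lemmas adapt familiar ideas from the obstacle problem: the use of a one-sided bound on the obstacle \cite{CK}, quadratic growth from contact points \cite{Ca}, and its proof by rescaling \cite{CPS}. The level $\eta$ in the first lemma allows for an upper obstacle about which nothing is known except a lower bound.

\begin{lemma}\label{lem:vanish}
Let $A,\eta>0$ and $R_n\to\infty$. Let $w_n$ be continuous on $Q_{R_n}$ with $|w_n(q)|\le A(1+\|q\|^2)$, and let $g_n$ be continuous or identically $-\infty$. Suppose that for each $R$ there are $\varepsilon_n\downarrow0$ such that, for large $n$, the following hold in $Q_R$:
\begin{itemize}
\item[(a)] $w_n(0)\le\varepsilon_n$, and $w_n\ge-\varepsilon_n$ on $\{s\ge0\}$;
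\item[(b)] $\cP^-w_n\le\varepsilon_n$ on $\{w_n<\eta\}$, and $\cP^+w_n\ge-\varepsilon_n$ on $\{w_n>g_n\}$;
\item[(c)] $w_n\ge\min\{g_n,\eta\}$;
\item[(d)] for each $(t,x)$ there is $e$ with $g_n(s,y)\ge g_n(t,x)+e\cdot(y-x)-\varepsilon_n$ whenever $s\ge t$.
\end{itemize}
Then $w_n\to0$ locally uniformly in $\R^{1+d}$.
\end{lemma}

\begin{lemma}\label{lem:growth}
Let $\delta\in[0,1]$. On $Q_1$, let $g$ be identically $-\infty$, or be continuous and have property \eqref{semiconvex} with constant $A$. Let $w\ge g$ be continuous with $|w|\le A$ and $\cP^-w\le A$ in $Q_1$, and $\cP^+w\ge-A$ on $\{w>g\}$. Suppose that $w(0)=0$ and $w(q)\ge-A(\delta+\|q\|^2)$ for $s\ge0$. Then $|w(q)|\le C(\delta+\|q\|^2)$ in $Q_1$, with $C=C(d,K,A)$.
\end{lemma}

\begin{lemma}\label{lem:single}
Assume B.1 and B.2, let $V$ solve \eqref{qvi}, and let $\cN\subset D_0$ be compact. Suppose that $V<\cM V$ and $|V-\ell|\le Ar^2$ in $Q_r(p)\subset\cN$, where $r\le1$ and $|\nabla\ell|\le A$. Then there is an affine $\ell'$ with $|V(q)-\ell'(y)|\le C\|q-p\|^2$ in $Q_r(p)$. The constant depends only on $A$, $\cN$ and the data.
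\end{lemma}

\section{A Viscosity Characterisation of the Value}\label{sec:value}

We first solve \eqref{qvi} by iteration and then verify the two feedback rules. The iteration follows Hanouzet and Joly \cite{HJ}. The stopper destroys the concavity of the iterated map, but the argument only needs an inequality along rays.

\begin{proof}[Proof of Theorem~\ref{thm:value}]
\emph{Step 1: existence and comparison.} For bounded continuous $\phi$, let $\cS\phi$ solve $(P_{\cM\phi})$. By comparison, $\cS$ is monotone and $\cS(\phi+a)\le\cS\phi+a$ for constants $a\ge0$. Thus $\cS$ is $1$-Lipschitz in the supremum norm.

Adding $a+a'(T-t)$ to $G$ and to the unknown, and $a'$ to $f$, leaves \eqref{qvi} unchanged. So we may assume that $f\ge0$, that $G\ge\lambda$, and that any given bounded sub- and supersolution are non-negative. Comparison with $\lambda$ and with $\|G\|_\infty+(T-t)\|f\|_\infty$ gives
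\[
\lambda\le\cS\phi\le\Lambda:=\|G\|_\infty+T\|f\|_\infty\qquad\text{for }\phi\ge0 .
\]

Suppose $\phi\ge0$ and $\phi'\ge\theta\phi$ with $\theta\in[0,1]$, and put $w=\theta\cS\phi+(1-\theta)\lambda$. Since $c\ge\lambda$, we have $w\le\theta\cM\phi+(1-\theta)\lambda\le\cM\phi'$. Where $w>G$ we have $\cS\phi>G$, and hence $\cA w+f\ge(1-\theta)f\ge0$. So $w$ is a subsolution of $(P_{\cM\phi'})$. With $\kappa=1-\lambda/\Lambda$, it follows that
\[
\cS\phi'\ge w\ge\big(1-\kappa(1-\theta)\big)\cS\phi .
\]
Iterating from $\theta=0$ and using symmetry, we get $\|\cS^n\phi-\cS^n\phi'\|_\infty\le\Lambda\kappa^n$ for all $\phi,\phi'\ge0$. Taking $\phi'=\cS^m\phi$ shows that $\cS^n\phi$ converges uniformly. The limit $V$ does not depend on $\phi$ and is a fixed point of $\cS$, so it solves \eqref{qvi}.

A subsolution $w$ of \eqref{qvi} satisfies $w\le\cS w$, and hence $w\le\cS^nw\to V$. Supersolutions are treated in the same way. This gives uniqueness.

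\emph{Step 2: the stopper's rule.} Given $u$, let
\[
\beta=\beta^*(u)=\inf\{s\ge t:V(s,X^u_s)\le G(s,X^u_s)\}.
\]
This defines a strategy. We have $\beta\le\tau^u$ because $V\le G$ off $D$, and $V\le G$ at $(\beta,X^u_\beta)$ by right continuity.

Put $A_j=\{\tau_j\le\beta\}$ and $\vartheta_j=\tau_{j+1}\wedge\beta$. On $A_j$ the path $(s,X^j_s)$ stays in $\{V>G\}$ for $\tau_j\le s<\vartheta_j$. Lemma~\ref{lem:mart} gives
\begin{equation}\label{onestep}
\E\big[1_{A_j}V(\tau_j,X^j_{\tau_j})\big]\le\E\Big[1_{A_j}\Big(\int_{\tau_j}^{\vartheta_j}f(s,X^j_s)\,ds+V(\vartheta_j,X^j_{\vartheta_j})\Big)\Big].
\end{equation}
On $A_{j+1}$ the last term is at most $c(\tau_{j+1},\xi_{j+1})+V(\tau_{j+1},X^{j+1}_{\tau_{j+1}})$, since $V\le\cM V$. On $A_j\setminus A_{j+1}$ it is at most $G(\beta,X^u_\beta)$. Sum over $j<n$ and let $n\to\infty$. As $\mathbb P(A_n)\to0$, bounded and monotone convergence give $V(t,x)\le J(t,x;u,\beta^*(u))$.

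\emph{Step 3: the controller's rule.} Define $u^*$ recursively. Let $\theta_j$ be the first time $s\ge\tau_j$ at which $(s,X^j_s)\notin D$. Let $\tau_{j+1}$ be the first time in $[\tau_j,\theta_j]$ at which $V=\cM V$ at $(s,X^j_s)$, and $\infty$ if there is none. Let $\xi_{j+1}$ be the Borel minimiser at that point.

Given $\rho$, put $A_j=\{\tau_j\le\rho\}$ and $\vartheta_j=\tau_{j+1}\wedge\theta_j\wedge\rho$. On $A_j$ the path stays in $D\cap\{V<\cM V\}$ during $[\tau_j,\vartheta_j)$, so \eqref{onestep} holds with the opposite sign. On $A_{j+1}$ its last term equals $c(\tau_{j+1},\xi_{j+1})+V(\tau_{j+1},X^{j+1}_{\tau_{j+1}})$. On $A_j\setminus A_{j+1}$ the game ends at time $\vartheta_j$, at a point where $V<\cM V$ and therefore $V\ge G$.

Summing over $j<n$ with $\rho=T$ gives
\[
\lambda\sum_{j=1}^n\mathbb P(\tau_j\le T)\le2\|V\|_\infty+\|G\|_\infty+T\|f\|_\infty .
\]
So $u^*$ is a control, with a finite expected number of impulses. Summing for general $\rho$ and letting $n\to\infty$ gives $V(t,x)\ge J(t,x;u^*,\rho)$.

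We have shown that $J(t,x;u^*,\rho)\le V(t,x)\le J(t,x;u,\beta^*(u))$ for all $u$ and $\rho$. This is the saddle point property, and it implies $V^-\le V\le V^+$.
\end{proof}

\section{Regularity Away from the Conflict Set}\label{sec:reg}

The proof of Theorem~\ref{thm:reg} has three parts.
\begin{itemize}
\item[(i)] Near $p_0$, the function $V$ satisfies both extremal inequalities (Steps 1 and 2).
\item[(ii)] For each nearly optimal chain $\gamma$, the function $V_\gamma$ lies below a paraboloid of fixed opening, up to an error proportional to $V_\gamma(p)-V(p)$ (Steps 3 to 5).
\item[(iii)] For the empty chain the error is zero, and the theorem follows (Step 6).
\end{itemize}
A chain may end in $\overline\cK$ or arbitrarily close to it, where $D^2V$ can be unbounded. What controls $V_\gamma$ in (ii) is that it lies above, and nearly touches, the function in (i).

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
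\emph{Step 1: localisation.} Let $\cN\subset D_0$ be a compact neighbourhood of $\mathcal R(p_0)$. For $r_0,\delta_0\in(0,1)$ put $Q=Q_{3r_0}(p_0)$, and call a chain \emph{relevant} if $V_\gamma-V\le\delta_0$ at some point of $Q$. At such a point its cost is at most $2\|V\|_\infty+1$. Relevant chains therefore have bounded entries and length at most some $N$, with bounds independent of $r_0$ and $\delta_0$.

For $r_0$ and $\delta_0$ small enough,
\begin{equation}\label{local}
V\ge G\text{ on }Q,\qquad Q+\zeta_\gamma\subset\cN\text{ for every relevant }\gamma .
\end{equation}
The first property holds because $p_0\notin\overline\cK$. Suppose the second failed along a sequence $r_0,\delta_0\to0$. A subsequence of the offending chains would converge to a chain $\gamma$ with $V_\gamma(p_0)=V(p_0)$. Then $p_0+\zeta_\gamma$ lies in the interior of $\cN$, a contradiction. The empty chain is relevant, so $Q\subset\cN$.

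Fix $r_0$ and $\delta_0$. Choose $K\ge1$ such that, on $\cN$, we have $K^{-1}I\le\frac12\sigma\sigma^\top\le KI$, $|\mu|\le K$, $|f|\le K$ and \eqref{semiconvex}, and such that $c_\gamma$ is $K$-Lipschitz for all relevant $\gamma$. From now on, constants may depend on these choices, but not on the chains or points considered.

\emph{Step 2: extremal inequalities.} We claim that
\begin{equation}\label{pucci}
\cP^+V\ge-C\quad\text{and}\quad\cP^-V\le C\qquad\text{in }Q .
\end{equation}
Let a smooth $\varphi$ touch $V$ from above at $p\in Q$. If $V(p)>G(p)$, then $\cP^+\varphi(p)\ge\cA\varphi(p)\ge-K$. Otherwise, by \eqref{local}, $\varphi$ touches $G$ from above at $p$. Then \eqref{semiconvex} gives $\partial_t\varphi(p)\ge-K$ and $D^2\varphi(p)\ge-2KI$. This proves the first inequality.

Now let $\varphi$ touch $V$ from below at $p=(t,x)\in Q$. Starting at $p$, apply minimising impulses for as long as $V=\cM V$. Each lowers $V$ by at least $\lambda$, so the procedure ends. It gives a relevant chain $\gamma$, possibly empty, with $V_\gamma(p)=V(p)$ and with $V<\cM V$ near $p+\zeta_\gamma$. Since $V_\gamma\ge V$, the function
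\[
\tilde\varphi(s,y)=\varphi(s,y-\zeta_\gamma)-c_\gamma(t)-K(s-t)
\]
equals $V$ at $p+\zeta_\gamma$ and lies below $V$ at nearby points with $s\ge t$. Lemma~\ref{lem:mart} and It\^o's formula give $\cA\tilde\varphi+f\le0$ at $p+\zeta_\gamma\in\cN$. Hence $\cP^-\varphi(p)\le2K$.

\emph{Step 3: the induction.} Put $r_k=r_0(1+k/(N+1))$. We prove the following statement for $k=N+1,N,\dots,0$.
\begin{itemize}
\item[$(E_k)$] There is $C_k$ with the following property. If $\gamma$ has length $k$, $p\in Q_{r_k}(p_0)$ and $\delta:=V_\gamma(p)-V(p)\le\delta_0$, then there is an affine $\ell$ with $\ell(x)=V(p)$ and
\[
V_\gamma(q)\le\ell(y)+C_k(\delta+\|q-p\|^2)\qquad\text{for all }q\in Q .
\]
\end{itemize}
Statement $(E_{N+1})$ is vacuous. Assume $(E_{k+1})$, and let $\gamma$ be a relevant chain of length $k$. Put
\[
\psi=(\cM V)_\gamma=\min_{\xi\in\cZ}V_{(\gamma,\xi)},\qquad h=\psi-V .
\]
Then $V\le V_\gamma\le\psi$ and $0\le h\le C$.

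For each $p\in Q_{r_{k+1}}(p_0)$ there is an affine $\ell_p$ with $\ell_p(x)=V(p)$ and
\begin{equation}\label{upper}
V(q)\le\psi(q)\le\ell_p(y)+C(h(p)+\|q-p\|^2),\qquad q\in Q .
\end{equation}
Indeed, if $h(p)\le\delta_0$, apply $(E_{k+1})$ to $(\gamma,\xi)$, where $\xi$ attains $\psi(p)$. If $h(p)>\delta_0$, take $\ell_p$ constant.

Since $V$ is bounded and $Q_{r_0}(p)\subset Q$, \eqref{upper} implies $|\nabla\ell_p|\le C$. By \eqref{pucci} and \eqref{upper}, Lemma~\ref{lem:growth} applies to $(\ell_p-V)(p+r_0\circ\cdot)$, with $g=-\infty$ and with $\min\{h(p),1\}$ in place of $\delta$. It gives $V(q)\ge\ell_p(y)-C(h(p)+\|q-p\|^2)$ on $Q_{r_0}(p)$, and hence on $Q$ by boundedness. Combining this with \eqref{upper}, we find $C_*$ such that
\begin{equation}\label{flat}
\big(|V-\ell_p|+|V_\gamma-\ell_p|+|\psi-\ell_p|\big)(q)\le C_*(h(p)+\|q-p\|^2),\qquad q\in Q .
\end{equation}
In particular $h(q)\le C_*(h(p)+\|q-p\|^2)$. Exchanging the two points gives
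\begin{equation}\label{gap}
h(q)\ge h(p)/C_*-\|q-p\|^2,\qquad p,q\in Q_{r_{k+1}}(p_0).
\end{equation}

\emph{Step 4: a cylinder free of interventions.} Fix $\theta\in(0,1)$ so small that $\theta\sqrt h\le r_0/(N+1)$ for all relevant $\gamma$. We claim that there is $\varepsilon\in(0,\theta]$ such that, for every relevant $\gamma$ of length $k$ and every $p\in Q_{r_k}(p_0)$,
\begin{equation}\label{free}
V_\gamma(p)-V(p)<\varepsilon h(p)\quad\Longrightarrow\quad V_\gamma<\psi\ \text{ in }Q_{\varepsilon\sqrt{h(p)}}(p).
\end{equation}

Suppose that this fails for $\varepsilon=\theta/n$ for every $n$, with chains $\gamma_n$ and points $p_n=(t_n,x_n)$. Write $\psi_n$ and $\ell_n$ for the corresponding $\psi$ and $\ell_{p_n}$, and put $h_n=\psi_n(p_n)-V(p_n)>0$. Let
\[
\pi_n(q)=p_n+\frac{\theta\sqrt{h_n}}{n}\circ q .
\]
By the choice of $\theta$, $\pi_n$ maps $Q_n$ into $Q_{r_{k+1}}(p_0)$. On $Q_n$ define
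\[
v_n(q)=\frac{(V-\ell_n)(\pi_n(q))}{h_n},\qquad
w_n(q)=\frac{V(\pi_n(q)+\zeta_{\gamma_n})+c_{\gamma_n}(t_n)-\ell_n(\pi_n(q))}{h_n}.
\]
Define $g_n$ like $w_n$, with $G$ in place of $V$. Since $c_{\gamma_n}$ is $K$-Lipschitz,
\begin{equation}\label{freeze}
\Big|w_n(q)-\frac{(V_{\gamma_n}-\ell_n)(\pi_n(q))}{h_n}\Big|\le\frac{K\|q\|^2}{n^2}.
\end{equation}
By \eqref{flat}, $v_n$ and $w_n$ are bounded on $Q_n$, uniformly in $n$. By \eqref{pucci}, (F3) applies to $v_n(n\circ\cdot)$ with uniform constants. As $v_n(0)=0$, it follows that $v_n\to0$ locally uniformly.

We check the hypotheses of Lemma~\ref{lem:vanish} with $\eta=1/(2C_*)$. Fix $R$; each $o(1)$ below is uniform on $Q_R$. We have $w_n(0)<\theta/n$. Also $w_n\ge v_n-o(1)$, by \eqref{freeze} and $V_{\gamma_n}\ge V$. This gives (a). Next, by \eqref{gap} and \eqref{freeze}, for large $n$ and $q\in Q_R$,
\begin{equation}\label{level}
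V_{\gamma_n}=\psi_n\text{ at }\pi_n(q)\quad\Longrightarrow\quad w_n(q)\ge v_n(q)+1/C_*-o(1)>\eta .
\end{equation}
For every other $q\in Q_R$ we have $V<\cM V$ at $\pi_n(q)+\zeta_{\gamma_n}\in\cN$, so that $V\ge G$ and $\cA V+f\le0$ there. This gives (c), and also $\cP^-w_n\le C/n^2$ on $\{w_n<\eta\}$. The subsolution property gives $\cP^+w_n\ge-C/n^2$ on $\{w_n>g_n\}$, which completes (b). Finally, \eqref{semiconvex} gives (d) with an error of at most $4KR^2/n^2$.

Hence $w_n\to0$ uniformly on $Q_1$. But the failure of \eqref{free} provides $q_n\in Q_1$ with $V_{\gamma_n}=\psi_n$ at $\pi_n(q_n)$. This contradicts \eqref{level} and proves the claim.

\emph{Step 5: proof of $(E_k)$.} Let $\gamma$, $p$ and $\delta$ be as in $(E_k)$. If $\delta\ge\varepsilon h(p)$, then \eqref{flat} gives the required bound with $\ell=\ell_p$.

Otherwise put $r=\varepsilon\sqrt{h(p)}\in(0,1)$. By \eqref{free}, $V<\cM V$ in $Q_r(p+\zeta_\gamma)\subset\cN$. By \eqref{flat} and the Lipschitz bound on $c_\gamma$, on this cylinder $V$ differs by at most $Cr^2$ from the affine function $\ell_p(\cdot-\zeta_\gamma)-c_\gamma(t)$. Apply Lemma~\ref{lem:single} and translate back, using the Lipschitz bound once more. We obtain an affine $\ell'$ with
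\begin{equation}\label{taylor}
|V_\gamma(q)-\ell'(y)|\le C\|q-p\|^2
\end{equation}
for $q\in Q_r(p)$. By \eqref{affine}, $|\ell'(y)-\ell_p(y)|\le Cr(r+|y-x|)$. Together with \eqref{flat} and $h(p)=r^2/\varepsilon^2$, this extends \eqref{taylor} to all $q\in Q$ with $\|q-p\|\ge r$. So $(E_k)$ holds with $\ell=\ell'-\delta$.

\emph{Step 6: conclusion.} By $(E_0)$, each $p\in Q_{r_0}(p_0)$ has an affine $\ell$ with $\ell(x)=V(p)$ and $V(q)\le\ell(y)+C\|q-p\|^2$ on $Q$. As in Step 3, $|\nabla\ell|\le C$, and Lemma~\ref{lem:growth} with $\delta=0$ gives
\[
|V(q)-V(p)-\nabla\ell\cdot(y-x)|\le C\|q-p\|^2,\qquad q\in Q .
\]
Taking $y=x$ shows that $V$ is Lipschitz in time on $Q_{r_0}(p_0)$. Taking $s=t$ shows that $V+C|x|^2$ is convex and $V-C|x|^2$ is concave in $x$ there. Hence $V\in W^{1,2}_\infty(Q_{r_0}(p_0))$ and $\nabla V$ is continuous. Such a function has a second order parabolic expansion almost everywhere, and at those points the viscosity inequalities give \eqref{qvi}.
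\end{proof}

\section{Failure of Smooth Fit}\label{sec:sharp}

In this section $O=\R^d$. We begin with a family of games that can be solved explicitly. For bounded continuous $H$, let $\widehat H=\min_\gamma H_\gamma$, where the empty chain is allowed. This function is bounded and continuous, and $\widehat H=\min\{H,\cM\widehat H\}$.

\begin{lemma}\label{lem:explicit}
Let $H\ge G$ be smooth, with $H$ and $\cA H$ bounded and $H(T,\cdot)=G(T,\cdot)$. Suppose that $H(t,x)\le\inf_yH(t,y)+\lambda$ wherever $H(t,x)>G(t,x)$. Then the game with $f=-\cA H$ has value $\widehat H$.
\end{lemma}

\begin{proof}
We have $\widehat H\le\cM\widehat H$. On the open set $\{\widehat H<\cM\widehat H\}$ we have $\widehat H=H\ge G$, and so $\cA\widehat H+f=0$. The set $\{\widehat H>G\}$ lies in the open set $\{H>G\}\subset D$. There no chain improves on $H$, so again $\widehat H=H$ and $\cA\widehat H+f=0$. Thus $\widehat H$ solves \eqref{qvi}, and Theorem~\ref{thm:value} applies.
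\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
(i) If $G\le\cM G$, then $G$ is a subsolution of \eqref{qvi}. Hence $V\ge G$, so $\cK$ is empty and Theorem~\ref{thm:reg} applies at every point of $D_0$.

(ii) We raise the low values of $G$ until no impulse is profitable. We then lower the result near one point, just enough for an impulse to tie with stopping.

By continuity, $G>\cM G$ at some point whose time $t_1$ lies in $(0,T)$. Functions written without a time argument are evaluated at $t_1$. Call a pair $(x,\gamma)$ \emph{profitable} if $G_\gamma(x)<G(x)$, and let $\theta$ be the supremum of $G(x)-c_\gamma$ over profitable pairs. Then
\begin{equation}\label{profit}
G(x)-c_\gamma\le\max\{G(x+\zeta_\gamma),\theta\}\qquad\text{for all }x\text{ and }\gamma .
\end{equation}
Choose a profitable pair $(x_1,\gamma_1)$ and a number $\theta_0$ such that, with $y_1=x_1+\zeta_{\gamma_1}$,
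\[
\max\{\theta-\lambda/4,\,G(y_1)\}<\theta_0<G(x_1)-c_{\gamma_1}.
\]
Put $m=\theta+\lambda/4$ and $\alpha_0=m-\theta_0\in(0,\lambda/2)$. Choose three smooth functions:
\begin{itemize}
\item a non-decreasing $\Phi(z)\ge\max\{z,m\}$, with equality when $|z-m|\ge\lambda/4$;
\item a function $a(t)$ that vanishes on an open interval $I\subset(0,T)$ containing $t_1$ and satisfies $a(T)+\inf G\ge m+\lambda/4$;
\item a function $\chi(t,x)\in[0,1]$ with compact support in $\{t\in I,\ G<\theta_0\}$ and $\chi(t_1,y_1)=1$.
\end{itemize}
For $\alpha\in(0,\alpha_0)$ define, on $[0,T]\times\R^d$,
\[
H=\Phi(G+a)-a-\alpha\chi .
\]
On the support of $\chi$ we have $H=m-\alpha\chi>G$. Hence $H\ge G$ everywhere, with equality where $G+a\ge m+\lambda/4$, and in particular at time $T$. Moreover $H\ge m-a-\lambda/2$ everywhere, and $H\le m-a+\lambda/4$ on $\{H>G\}$. The running cost $f=-\cA H$ satisfies A.2 and B.1, and Lemma~\ref{lem:explicit} gives $V=\widehat H$.

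It remains to choose $\alpha$. For non-empty chains put
\[
k_\gamma(x)=\frac{\chi(x+\zeta_\gamma)}{\max\{m+c_\gamma-G(x),\lambda/4\}},\qquad k=\sup_\gamma k_\gamma .
\]
The $k_\gamma$ are uniformly bounded and uniformly Lipschitz, so $k$ is Lipschitz. Where $\chi(x+\zeta_\gamma)>0$, \eqref{profit} shows that the denominator equals $m+c_\gamma-G(x)$. There $k_\gamma$ is smooth and
\begin{equation}\label{tie}
G(x)-H_\gamma(x)=\big(m+c_\gamma-G(x)\big)\big(\alpha k_\gamma(x)-1\big).
\end{equation}

We have $k(x_1)>1/\alpha_0$. Wherever $k>1/\alpha_0$ we have $G>\theta_0+\lambda>m+\lambda/4$, and so $k(y_1)\le1/\alpha_0$. Thus $(k-1/\alpha_0)^+$ is Lipschitz and not constant. Hence there is a point $\bar x$ with $k(\bar x)>1/\alpha_0$ at which $k$ is differentiable and $\nabla k(\bar x)\ne0$. Take $\alpha=1/k(\bar x)$.

Only chains of bounded cost have $k_\gamma(\bar x)>1/\alpha_0$, so some chain $\bar\gamma$ attains $k(\bar x)$. Then $k_{\bar\gamma}$ touches $k$ from below at $\bar x$, and so $\nabla k_{\bar\gamma}(\bar x)\ne0$. By \eqref{tie}, $G$ and $H_{\bar\gamma}$ agree at $\bar x$ and have different gradients there.

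Near $\bar x$ we have $H=G$. Every non-empty chain satisfies $H_\gamma(\bar x)\ge G(\bar x)$: use \eqref{tie} if $\chi(\bar x+\zeta_\gamma)>0$, and \eqref{profit} otherwise. Therefore both $G$ and $H_{\bar\gamma}$ touch $V(t_1,\cdot)$ from above at $\bar x$. Since their gradients differ, $V(t_1,\cdot)$ is not differentiable at $\bar x$.
\end{proof}

The next example shows that the bounds of Theorem~\ref{thm:reg} can blow up as the conflict set is approached. It also shows that the implicit obstacle need not be semiconcave.

\begin{proposition}\label{prop:corner}
For every $\nu>2$ there is a game on $\R^2$ with $\cA=\partial_t+\Delta$, two possible impulses, constant cost, smooth $G$ and Lipschitz $f$, such that:
\begin{itemize}
\item[(i)] $D^2V\notin L^\nu(Q\setminus\overline\cK)$ for some cylinder $Q$ compactly contained in $(0,T)\times\R^2$;
\item[(ii)] there is a point outside $\overline\cK$ in no neighbourhood of which $\cM V$ is semiconcave in $x$.
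\end{itemize}
\end{proposition}

\begin{proof}
Choose $\alpha\in(1,2)$ with $\nu(2-\alpha)\ge2$, and put $\omega=\pi/(2\alpha)$. In polar coordinates $(r,\varphi)$, consider the linear functions $\ell_\pm=\frac r4\sin(\omega\pm\varphi)$. Their minimum $\psi$ is positive exactly on the sector $S=\{r>0,\ |\varphi|<\omega\}$. Let $U$ be the open unit disc, let $\cZ=\{\xi,-\xi\}$ with $|\xi|=5$, and let $c=1$.

Take a smooth, time-independent $G$ with values in $[-\frac32,\frac12]$ such that
\[
G(x)=0,\qquad G(x\pm\xi)=\ell_\pm(x)-1\qquad(x\in U),
\]
and $G=\frac12$ at distance at least $2$ from $\{0,\xi,-\xi\}$. Chains of length two or more are not profitable, so $\widehat G=\min\{G,\cM G\}$. On $U\pm\xi$ we have $\widehat G=G<\cM\widehat G$. On $U$ we have $\cM\widehat G=\psi$ and $\widehat G=\min\{0,\psi\}$.

Let $\eta_1(t)$ and $\eta_2(x)$ be smooth cut-off functions with values in $[0,1]$, compactly supported in $(0,T)$ and $U$, and equal to $1$ near $T/2$ and $0$ respectively. Put
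\[
w=\tfrac18\eta_1\eta_2\,r^\alpha\cos(\alpha\varphi)\ \text{ for }x\in S,\qquad w=0\ \text{ otherwise}.
\]
On $S$ we have $\cos(\alpha\varphi)=\sin(\alpha(\omega-|\varphi|))\le\alpha\sin(\omega-|\varphi|)$, and so $0\le w\le\psi$. Since $r^\alpha\cos(\alpha\varphi)$ is harmonic, $\cA w$ is Lipschitz on $[0,T]\times S$. Extend it to a Lipschitz function $F$ with compact support in $(0,T)\times U$, and take $f=-\Delta G-F$.

We check that $W=\widehat G+w$ solves \eqref{qvi}. Outside $U\pm\xi$ we have $\cM W=\cM\widehat G$, and on $U\pm\xi$ we have $\cM W\ge\cM\widehat G>W=G$. At points with $x\notin U$, the conditions of Definition~\ref{def:visc} therefore follow from Lemma~\ref{lem:explicit} with $H=G$. For $x\in U\setminus S$ we have $W=\cM W\le G$, and there is nothing more to check. For $x\in U\cap S$ we have $G\le W\le\cM W$ and $\cA W+f=0$. Hence $V=W$.

Near $(T/2,0)$ the open sector does not meet $\overline\cK$, and there $V=\frac18r^\alpha\cos(\alpha\varphi)$. Its Hessian has norm proportional to $r^{\alpha-2}$, which proves (i). For $x\in U$ we have $V(t,x+2\xi)=\ell_+(x)\ge V(t,x)$, so $\cM V(t,x+\xi)=1+V(t,x)$. The point $(T/2,\xi)$ lies outside $\overline\cK$. Along the ray from it in the direction $\varphi=0$, we have $\cM V=1+r^\alpha/8$ for small $r$. This proves (ii).
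\end{proof}

\begin{remark}
The class $W^{1,2}_\infty$ cannot be replaced by $C^{1,2}$, and ellipticity cannot be omitted, even when $G\le\cM G$. Take $d=1$, $G=0$, $\cZ=\{0\}$ and $c=1$.

First let $\cA=\partial_t+\partial_x^2$, $v(x)=x^2/(1+x^2)$ and $f=v(x^+)-(T-t)v''(x^+)$. Then $V=(T-t)v(x^+)$, whose second derivative jumps at $x=0$. Next let $\mu=\sigma=0$ and $f=\sin x$. Then $V=(T-t)(\sin x)^+$, which is not differentiable.
\end{remark}

\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:perron}]
The function $g=\min\{G,\psi\}$ is a subsolution. By A.4 and the Markov property, $b\ge0$ is a viscosity solution of $\cA b=-1$ in $D$ that vanishes off $D$.

Given $p\notin D$ and $\varepsilon>0$, choose a smooth $\varphi\ge g$, constant outside a compact set, with $\varphi(p)\le g(p)+\varepsilon$. Then $\cA\varphi$ is bounded, so $\varphi+Cb$ is a supersolution for large $C$. The supremum $w$ of all subsolutions satisfies $g\le w\le\varphi+Cb$. Hence both of its semicontinuous envelopes equal $g$ off $D$. By Perron's method \cite[Section 4]{CIL}, the upper envelope is a subsolution and the lower envelope is a supersolution. Comparison shows that they coincide and that the solution is unique.
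\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mart}]
Let $E\subset U$ be compact. Choose a smooth $\varphi$ that equals $\|w\|_\infty+1$ on a neighbourhood $E'$ of $E$ and equals $-\|w\|_\infty-1$ outside a compact subset of $U$. Choose a bounded continuous $\tilde f\le f$ with $\tilde f=f$ on $E$ and $\tilde f\le-\cA\varphi$ off $E'$.

Then $\tilde w=\min\{w,\varphi\}$ equals $w$ on $E'$ and satisfies $\cA\tilde w+\tilde f\le0$ on all of $[0,T)\times\R^d$. For each $s$, compare $\tilde w$ with the Feynman--Kac solution having source $\tilde f$ and terminal value $\tilde w(s,\cdot)$. By the strong Markov property, $\tilde w(s,Y_s)+\int_\tau^s\tilde f(r,Y_r)\,dr$ is then a bounded continuous supermartingale after $\tau$.

On $\{(\tau,Y_\tau)\in E\}$, stop it at the minimum of $\vartheta$ and the exit time from $E$. As $E$ exhausts $U$, these times increase to $\vartheta$, and bounded convergence gives the claim. On $\{(\tau,Y_\tau)\notin U\}$ we have $\vartheta=\tau$. For the last statement, replace $(w,f)$ by $(-w,-f)$.
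\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:vanish}]
By (b), $z_n=\min\{w_n,\eta\}$ satisfies $\cP^-z_n\le\varepsilon_n$ throughout $Q_R$. By (a) and (F1), applied to $z_n+\varepsilon_n$, we see that $w_n\to0$ locally in measure on $\{s>0\}$.

Next, $g_n^+\to0$ locally uniformly. Otherwise, along a subsequence, $g_n(t_n,x_n)\ge2\kappa>0$ at points of some $Q_R$. Apply (c) and (d) in $Q_{2R}$, and let $e_n$ be the vector in (d). For large $n$ we get $w_n\ge\min\{\kappa,\eta\}$ on
\[
\{R^2<s<4R^2,\quad|y-x_n|<R,\quad e_n\cdot(y-x_n)\ge0\}.
\]
The measures of these sets are bounded below, which contradicts the convergence in measure.

Fix $\kappa>0$, and let $u_n$ denote either $(w_n-\kappa)^+$ or $(-w_n)^+=(-z_n)^+$. On each $Q_R$ we have $g_n<\kappa$ for large $n$, so in both cases $\cP^+u_n\ge-\varepsilon_n$ there. Also $u_n\to0$ locally uniformly on $\{s>0\}$. This follows from (F2) and bounded convergence in the first case, and from (a) in the second.

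To reach earlier times, let $\Psi(s,y)=e^{C(1-s)}(1+|y|^2)^2$, with $C$ so large that $\cP^+\Psi\le-1$ for $s\le1$. Fix $\varepsilon,L>0$. Choose $R$ so large that $\varepsilon\Psi\ge A(1+\|q\|^2)$ when $|y|=R$ and $-L\le s\le1$. For large $n$ we have $\varepsilon_n<\varepsilon$ on this cylinder, and $u_n\le\varepsilon\Psi$ on its lateral boundary and on its face $s=1$. The maximum principle gives $u_n\le\varepsilon\Psi$ inside. Since $\varepsilon$ and $L$ are arbitrary and $R$ may be taken arbitrarily large, $u_n\to0$ locally uniformly. Finally let $\kappa\downarrow0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
The hypotheses persist when $\delta$ is increased, so it is enough to find a constant that works for all $\delta>0$. If there is none, there are $w_n$, $g_n$ and $\delta_n>0$ satisfying the hypotheses with
\[
M_n=\sup_{q\in Q_1}\frac{|w_n(q)|}{\delta_n+\|q\|^2}\to\infty .
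\]
Choose $q_n$ with $|w_n(q_n)|\ge M_nr_n^2/2$, where $r_n^2=\delta_n+\|q_n\|^2$. Since $|w_n|\le A$, we have $r_n\to0$.

Put $\tilde w_n(q)=w_n(r_n\circ q)/(M_nr_n^2)$, and rescale $g_n$ in the same way. Then $|\tilde w_n(q)|\le1+\|q\|^2$ on $Q_{1/r_n}$. Conditions (a)--(d) of Lemma~\ref{lem:vanish} hold on $Q_R$ with $\eta=1$ and errors of at most $A(1+4R^2)/M_n$. So $\tilde w_n\to0$ uniformly on $\overline{Q_1}$. But $|\tilde w_n|\ge\frac12$ at $r_n^{-1}\circ q_n\in\overline{Q_1}$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:single}]
Take $K$ so large that \eqref{semiconvex} holds and $\cP^-\le\cA\le\cP^+$ on $\cN$. In $Q_r(p)$ we have $V\ge G$ and $\cA V+f\le0$, with $\cA V+f=0$ on $\{V>G\}$. If $V>G$ on $Q_{r/4}(p)$, apply (F4) there. The hypothesis and \eqref{affine} extend the resulting bound to $Q_r(p)$.

Otherwise let $p'=(t',x')$ be a point of $\{V=G\}$ nearest to $p$, and put $r'=\|p'-p\|<r/4$. Let $\ell''(y)=G(p')+e\cdot(y-x')$, with $e$ given by \eqref{semiconvex} at $p'$. For $|y-x'|\le r/2$,
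\[
\ell''(y)\le V(t',y)+Kr^2\le\ell(y)+(A+K)r^2,
\]
while $\ell''(x')\ge\ell(x')-Ar^2$. Hence $|e-\nabla\ell|\le Cr$, and $|V-\ell''|\le Cr^2$ on $Q_r(p)$.

Apply Lemma~\ref{lem:growth}, with $\delta=0$, to $V-\ell''$ and $G-\ell''$, rescaled from $Q_{r/2}(p')$ to $Q_1$ and divided by $(r/2)^2$. It gives
\begin{equation}\label{contact}
|V(q)-\ell''(y)|\le C\|q-p'\|^2
\end{equation}
on $Q_{r/2}(p')$, and hence on all of $Q_r(p)$. If $r'=0$, we are done.

If $r'>0$, then $\cA V+f=0$ and $|V-\ell''|\le C(r')^2$ in $Q_{r'}(p)$. By (F4), there is $\ell'$ satisfying the required bound on $Q_{r'}(p)$, and $|\ell'(y)-\ell''(y)|\le Cr'(r'+|y-x|)$ by \eqref{affine}. If $\|q-p\|\ge r'$, then $\|q-p'\|\le2\|q-p\|$, and the bound follows from \eqref{contact}.
\end{proof}

\section{Conclusion}

For the game on $\R^d$ under A.1--A.4 and B.1--B.3, the only obstruction to smooth fit is the crossing of the stopping payoff with the intervention obstacle. Away from the closure of the conflict set, the value is a strong solution with locally bounded second derivatives, whether or not the cost is subadditive. For bounded coefficients and a smooth stopping payoff with bounded derivatives, $G\le\cM G$ is exactly the condition under which smooth fit holds for all running costs.

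The proof uses that impulses act by translation. We have not treated general impulse maps, regularity up to the exit boundary, or regularity of the free boundaries.

\end{document}
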